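# THE GAUSSIAN DISCRIMINANT FOR ANY NUMBER OF CLASSES WITH NEARLY EQUAL COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $M$ Gaussian classes with arbitrary means and priors, whose covariances agree within a factor $1\pm\varepsilon$, where $\varepsilon$ is below an absolute constant. We prove that their Bayes error is that of an equal-covariance problem with the same pairwise divergences, up to a factor $1+O(\varepsilon)$ in the divergences and a factor $1+O(\varepsilon\log(1/\varepsilon))$ in the error. The constants do not depend on $M$, on the dimension, or on the size of the error. The order $\varepsilon$ in the divergences is best possible. As $\varepsilon\to0$, the priors and divergences determine the error to within $o(1)$ if $\varepsilon^2\log M\to0$, and in general not otherwise.

## I. INTRODUCTION

Suppose a pattern $X\in\mathbb R^n$ comes from one of $M\ge2$ classes, with priors $\pi_a>0$ and normal densities $p_a=N(\mu_a,\Sigma_a)$. The Gaussian discriminant selects the class with the largest $\pi_ap_a(X)$. Its error probability $P_e$ is rarely computable in closed form, so features are commonly judged by the pairwise divergences $J_{ab}=\int(p_a-p_b)\log(p_a/p_b)$.

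Jones [1] justified this for two equally likely classes. If all eigenvalues of $\Sigma_1^{-1}\Sigma_2$ tend to 1, then $P_e-\Phi(-\tfrac12\sqrt{J_{12}})\to0$, however fast $n$ grows. The error is thus that of a linear problem, although the discriminant need not be close to linear. We ask whether this remains true when the number of classes is also unrestricted.

Assume that, after a linear change of variables,

$$
(1)\qquad \Sigma_a=I+\Delta_a,\qquad \|\Delta_a\|\le\varepsilon\quad\text{for all }a .
$$

Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ will be the Euclidean or Frobenius norm. Put $\theta_a=(\mu_a,\Delta_a/\sqrt2)$ and $d_{ab}=|\theta_a-\theta_b|$. Since

$$
J_{ab}=\tfrac12(\mu_a-\mu_b)^T(\Sigma_a^{-1}+\Sigma_b^{-1})(\mu_a-\mu_b)+\tfrac12\big|\Sigma_a^{-1/2}(\Delta_a-\Delta_b)\Sigma_b^{-1/2}\big|^2,
$$

we have

$$
(2)\qquad (1+\varepsilon)^{-2}d_{ab}^2\le J_{ab}\le(1-\varepsilon)^{-2}d_{ab}^2 .
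$$

Let $P^*(s)$ be the Bayes error of the *linear problem* with classes $N(\sqrt s\,\theta_a,I)$ and the same priors. Its divergences are $s\,d_{ab}^2$. Our main result is that, for $\varepsilon$ below an absolute constant,

$$
(3)\qquad e^{-C\varepsilon\log(1/\varepsilon)}\,P^*(1+C\varepsilon)\ \le\ P_e\ \le\ e^{C\varepsilon\log(1/\varepsilon)}\,P^*(1-C\varepsilon).
$$

Throughout, $C$ denotes an absolute constant, not always the same one. Nothing is assumed about $n$, $M$, the priors, the means, or the spacing of the classes, and the $\Delta_a$ need not commute. Because (3) is multiplicative, it also applies to exponentially small errors.

For bounded $M$ and additive error $o(1)$, such a statement belongs to the theory of local asymptotic normality [2]. For unrestricted $M$, the general pairwise bounds known to us, such as those of Haussler and Opper [3] for mutual information, lose a constant factor in the divergences. They therefore do not locate thresholds.

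Sharp comparisons have been obtained for particular models. The closest is that of Dai, Cullina and Kiyavash [4], who showed that the thresholds for aligning weakly correlated Gaussian databases approach those of Gaussian planted matching. That is an instance of (1): the classes are the matchings, $\varepsilon$ is the largest canonical correlation, and planted matching is the linear problem. Krzakala, Xu and Zdeborová [5] reduced the mutual information of rank-one matrix estimation through independent channels to the Gaussian case. Bresler and Harbuzova [6] proved that the spiked covariance and spiked Wigner models are close in total variation when the number of samples greatly exceeds $n^3$, and gave reductions for sparse spikes in further ranges. Inequality (3) covers any number of samples and any rank, since repeated sampling preserves (1).

Section II gives three inequalities that do not require Gaussian classes, and Section III proves (3). Section IV shows that, as $\varepsilon\to0$, the unadjusted formula $P_e\approx P^*(1)$ holds for all problems exactly when $\varepsilon^2\log M\to0$. Section V treats mutual information and weak independent non-Gaussian features.

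## II. THE SMOOTHED ERROR FOR ARBITRARY CLASS DISTRIBUTIONS

Let the $p_a$ be any positive densities. Write $E_a$ for expectation under $p_a$, and put $f_a=\pi_ap_a$, so that $P_e=1-\int\max_af_a$. Following Arimoto [7], we replace the maximum by a norm. For $\beta\ge2$ define

$$
\Psi=\Big(\sum_af_a^\beta\Big)^{1/\beta},\qquad R=1-\int\Psi,\qquad q_a=(f_a/\Psi)^\beta,\qquad v_a=E_aq_a .
$$

The $q_a$ sum to 1. For $a\ne b$ put

$$
(4)\qquad w_{ab}=-f_af_b\,\partial_a\partial_b\Psi=(\beta-1)\Psi q_aq_b .
$$

This weight is concentrated near the decision boundary between $a$ and $b$. Sums over $a\ne b$ run over ordered pairs.

**Lemma 1:** We have

$$
(1-1/\beta)P_e\le R\le P_e,\qquad \sum_{a\ne b}\int w_{ab}\le2\beta P_e,\qquad \sum_a\pi_a(1-v_a)\le2P_e .
$$

**Proof:** At a given point, number the classes so that $f_1$ is largest, and let $\sigma=\sum_{a>1}f_a$. Then $P_e=\int\sigma$, and

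$$
f_1\le\Psi\le f_1(1+\sigma/f_1)^{1/\beta}\le f_1+\sigma/\beta .
$$

This gives the first claim. Next,

$$
(5)\qquad \Psi q_a=f_aq_a^{1-1/\beta}\le f_a\sqrt{q_a}\le f_a,
$$

so $\Psi(1-q_1)\le\sigma$. The other claims follow from $\sum_{a\ne b}q_aq_b\le2(1-q_1)$ and $\sum_af_a(1-q_a)\le\Psi(1-q_1)+\sigma$. ∎

The pair of classes competing at a point depends on that point. The next lemma controls a statistic attached to this pair, without the factor $M$ that a union bound would cost.

**Lemma 2:** Suppose $\chi_{ab}=\int p_a^2/p_b<\infty$, and let $T_{ab}$ be functions with $E_be^{T_{ab}}\le1/\chi_{ab}$. Then for $0<\delta\le1$,

$$
\sum_{a\ne b}\int w_{ab}\,\big(T_{ab}-5\log(1/\delta)\big)_+\le26\,\beta\delta P_e .
$$

**Proof:** Measure the crowding around class $a$ by $N_a=\sum_{b\ne a}\pi_b/(\pi_a\chi_{ab})$. The Cauchy–Schwarz inequality gives $v_a^2\le\chi_{ab}E_bq_a$. Hence crowded classes are seldom recognized:

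$$
(6)\qquad \sum_a\pi_aN_av_a^2\le\sum_b\pi_b\sum_{a\ne b}E_bq_a=\sum_b\pi_b(1-v_b)\le2P_e .
$$

For $k\ge0$ we have $x_+\le k+e^{x-k}$. Taking $k=\log(1+\delta^4N_a)$ gives

$$
(7)\qquad \big(T_{ab}-5\log(1/\delta)\big)_+\le\log(1+\delta^4N_a)+\frac{\delta\,e^{T_{ab}}}{1+N_a}.
$$

By (5), $w_{ab}\le\beta f_b$. So the last term of (7) contributes at most

$$
\beta\delta\sum_a\pi_a\frac{N_a}{1+N_a}\le\beta\delta\sum_a\pi_a\big[N_av_a^2+2(1-v_a)\big]\le6\beta\delta P_e .
$$

By (5) and Jensen's inequality, $\sum_{b\ne a}\int w_{ab}\le\beta\pi_a\sqrt{v_a}$. It remains to bound $\sqrt{v_a}\log(1+\delta^4N_a)$.

CASE (1) $v_a\ge\frac12$. The quantity is at most $\delta N_a\le4\delta N_av_a^2$.

CASE (2) $v_a<\frac12$. Since $\log(1+x)\le4x^{1/4}$, it is at most

$$
4\delta(N_av_a^2)^{1/4}\le\delta(N_av_a^2+3)\le\delta\big[N_av_a^2+6(1-v_a)\big].
$$

By (6) and Lemma 1, the logarithmic term of (7) therefore contributes at most $20\beta\delta P_e$. ∎

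When part of the observation is a signal in white noise, the total boundary weight has a bound free of $\beta$. The proof adapts Nazarov's argument [8] with disjoint prisms over the faces of a convex set. We write $\varphi$ for the standard normal density in any dimension.

**Lemma 3:** Suppose $p_a(x,y)=\tilde p_a(x)\varphi(y-y_a)$, where the $\tilde p_a$ are positive densities and $r_{ab}=|y_a-y_b|>0$ for $a\neq b$. Then

$$
\sum_{a\ne b}\min(r_{ab},1)\int w_{ab}\le2R .
$$

**Proof:** Let $W_1,\dots,W_M$ be independent with $P(W_a\le t)=\exp(-t^{-\beta})$. Their mean is $\kappa=\Gamma(1-1/\beta)$. Let $k$ be the density of $\log W_a$. At each point $z=(x,y)$, the variable $\max_aW_af_a$ has the law of $\Psi W_1$. Therefore

$$
(8)\qquad \kappa R=\sum_a\int E\big[W_af_a\,\mathbf 1\{W_bf_b>W_af_a\text{ for some }b\}\big]\,dz .
$$

The substitution $t=(\Psi/(W_af_a))^\beta$ also gives

$$
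(9)\qquad E\Big[W_af_a\,k\Big(\log\frac{W_af_a}{f_b}\Big)\mathbf 1\{W_cf_c<W_af_a\text{ for all }c\ne a,b\}\Big]=\beta\Psi q_aq_b\int_0^\infty t^{1-1/\beta}e^{-t}dt=\kappa w_{ab}.
$$

Fix $a$. For $c\ne a$ put

$$
\tau_c(z)=r_{ac}^{-1}\log\frac{W_cf_c(z)}{W_af_a(z)} .
$$

This is affine in $y$, with a gradient of length 1. Let $F_{ab}$ be the event that $\tau_b(z)$ is positive and exceeds every other $\tau_c(z)$. For different $b$ these events are disjoint, and they lie in the event in (8).

Let $e_{ab}=(y_b-y_a)/r_{ab}$, and for $t>0$ let $z'=(x,y')=(x,y-te_{ab})$. We use three facts.

- Given the $W_c$ with $c\ne b$, the density of $\tau_b(z)$ at $t$ is $r_{ab}\,k\big(\log(W_af_a(z')/f_b(z'))\big)$.
- If $\tau_c(z')<0$, then $\tau_c(z)<t$.
- $f_a(z)=f_a(z')\exp(-t\langle y'-y_a,e_{ab}\rangle-t^2/2)$.

Change variables from $z$ to $z'$ and apply (9). With $G(\rho)=\int_0^\infty e^{-\rho t-t^2/2}dt$, we obtain

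$$
\int E[W_af_a\mathbf 1_{F_{ab}}]\,dz\ \ge\ \kappa\,r_{ab}\int w_{ab}\,G(\langle y-y_a,e_{ab}\rangle)\,dz .
$$

The arguments of $G$ for $(a,b)$ and $(b,a)$ add up to $r_{ab}$. As $G$ is convex and $w_{ab}=w_{ba}$, equation (8) yields

$$
R\ge\sum_{a\ne b}r_{ab}G(r_{ab}/2)\int w_{ab}.
$$

Finally, $G$ decreases, $rG(r/2)$ increases, and $G(\frac12)>\frac12$. Thus $rG(r/2)\ge\frac12\min(r,1)$. ∎

## III. APPROXIMATION TO ERROR PROBABILITY FOR ANY NUMBER OF CLASSES

**Theorem 1:** There are absolute constants $C$ and $\varepsilon_0>0$ such that (3) holds for every Gaussian problem satisfying (1) with $0<\varepsilon\le\varepsilon_0$.

Moreover, let $t_1,\dots,t_M$ be points of any Euclidean space. The Bayes error of the classes $N(t_a,I)$, with the same priors, may replace $P^*(1+C\varepsilon)$ in (3) if $|t_a-t_b|^2\ge(1+C\varepsilon)J_{ab}$ for all pairs. It may replace $P^*(1-C\varepsilon)$ if $|t_a-t_b|^2\le(1-C\varepsilon)J_{ab}$ for all pairs.

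**Proof:** We join the two problems by a path, in the manner of Slepian [9], and use Section II to bound the derivative of $R$ along it. Take $\varepsilon\le1/72$, $\beta=1/\varepsilon$ and $L=\log(1/\varepsilon)$. Both $P_e$ and $P^*$ are continuous in the means, so in proving (3) we may assume that the $\theta_a$ are distinct.

*The path.* Fix $\eta\in[-\frac12,\frac12]$. For $0\le u\le1$ put

$$
s_1=(1-u)(1+\eta),\qquad s_2=(1-u)(1+u+\eta).
$$

Under class $a$ we observe independent vectors

$$
(10)\qquad X\sim N(\sqrt u\,\mu_a,\,S_a),\qquad Y\sim N(y_a,\,I),
$$

where $S_a=I+u\Delta_a$ and $y_a=(\sqrt{s_1}\,\mu_a,\sqrt{s_2/2}\,\Delta_a)$. At $u=0$ this is the linear problem with $s=1+\eta$. At $u=1$ it is the given problem. The quantities of Section II now refer to (10), and $R(u)$ is continuous on $[0,1]$.

With $r_{ab}=|y_a-y_b|$ and $\gamma_{ab}=|\mu_a-\mu_b|^2+u|\Delta_a-\Delta_b|^2\le 2d_{ab}^2$, we have

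$$
(11)\qquad \tfrac12(1-u)d_{ab}^2\le r_{ab}^2\le2d_{ab}^2,\qquad \frac{d}{du}r_{ab}^2=-\gamma_{ab}-\eta d_{ab}^2 .
$$

*The derivative.* Since $\Psi$ is homogeneous of degree one, $\sum_af_a\partial_a\Psi=\Psi$ and $\sum_bf_b\partial_a\partial_b\Psi=0$. Hence for any vectors $g_a$,

$$
(12)\qquad \sum_{a,b}f_af_b(\partial_a\partial_b\Psi)\langle g_a,g_b\rangle=\tfrac12\sum_{a\ne b}w_{ab}|g_a-g_b|^2 .
$$

Let $\mathcal L_xf=\operatorname{div}_x(\nabla_xf+xf)$, and define $\mathcal L_1,\mathcal L_2$ in the same way on the two blocks of $y$. Taking Fourier transforms shows that, for $0<u<1$,

$$
\frac{\partial f_a}{\partial u}=-\frac1{2u}\mathcal L_xf_a-\frac{s_1'}{2s_1}\mathcal L_1f_a-\frac{s_2'}{2s_2}\mathcal L_2f_a .
$$

For each of these operators $\int\mathcal L[\Psi(f)]=0$. By the chain rule and (12), this says that

$$
\int\sum_a\partial_a\Psi\cdot\mathcal Lf_a=-\tfrac12\sum_{a\ne b}\int w_{ab}|\nabla\log(f_a/f_b)|^2 .
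$$

All integrands are bounded by a polynomial times $\sum f_a$, locally uniformly in $u$. This justifies the integration by parts and differentiation under the integral. Writing $Q_{ab}=u^{-1}|\nabla_x\log(f_a/f_b)|^2$, we get

$$
(13)\qquad \frac d{du}\int\Psi=\frac14\sum_{a\ne b}\int w_{ab}\Big(Q_{ab}+\frac d{du}r_{ab}^2\Big).
$$

With (11) this becomes

$$
(14)\qquad R'(u)=\frac\eta4\sum_{a\ne b}d_{ab}^2\int w_{ab}-\frac14\sum_{a\ne b}\int w_{ab}(Q_{ab}-\gamma_{ab}).
$$

*Moments.* Under class $a$, write $X=\sqrt u\,\mu_a+S_a^{1/2}\xi$ with $\xi$ standard normal. Then $Q_{ab}=|\zeta+H\xi|^2$, where

$$
\zeta=S_b^{-1}(\mu_a-\mu_b),\qquad H=\sqrt u\,S_b^{-1}(\Delta_a-\Delta_b)S_a^{-1/2}.
$$

Thus $\|H\|\le3\varepsilon$, and $E_aQ_{ab}=|\zeta|^2+|H|^2=(1+O(\varepsilon))\gamma_{ab}$.

Let $\sigma_k$ be the singular values of $H$, and $\zeta_k$ the coordinates of $\zeta$ in its left singular basis. For $|t|\le1/(36\varepsilon^2)$,

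$$
\log E_ae^{t(Q_{ab}-E_aQ_{ab})}=\sum_k\Big[-\tfrac12\log(1-2t\sigma_k^2)-t\sigma_k^2+\frac{2t^2\sigma_k^2\zeta_k^2}{1-2t\sigma_k^2}\Big]\le36\,t^2\varepsilon^2E_aQ_{ab}.
$$

Consequently

$$
(15)\qquad E_a\exp\big(\pm\tau(Q_{ab}-\gamma_{ab})/\varepsilon\big)\le\exp(C\tau^2d_{ab}^2)\qquad\text{for }1\le\tau\le\frac1{36\varepsilon}.
$$

Since $Q_{ab}=Q_{ba}$, the same bound holds under class $b$.

If $\lambda_k$ are the eigenvalues of $S_b^{-1}S_a$, Gaussian integration also gives

$$
(16)\qquad \log\chi_{ab}=r_{ab}^2+u(\mu_a-\mu_b)^T(2S_b-S_a)^{-1}(\mu_a-\mu_b)-\tfrac12\sum_k\log\big(1-(\lambda_k-1)^2\big)\le Cd_{ab}^2 .
$$

*The main estimate.* Put $\tau_{ab}=1+1/(d_{ab}+72\varepsilon)$. This lies in the range allowed in (15), and

$$
\tau_{ab}d_{ab}^2\le2d_{ab}^2+\min(d_{ab},1),\qquad 1/\tau_{ab}\le\min(d_{ab},1)+72\varepsilon .
$$

By (15) and (16), for a suitable absolute constant $C_0$ the functions

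$$
T_{ab}=\tau_{ab}|Q_{ab}-\gamma_{ab}|/\varepsilon-C_0\tau_{ab}^2d_{ab}^2-\log2
$$

satisfy the hypothesis of Lemma 2. Solving for the absolute value, we find

$$
|Q_{ab}-\gamma_{ab}|\le C\varepsilon\Big[d_{ab}^2+L\min(d_{ab},1)+L\varepsilon+(T_{ab}-5L)_+\Big].
$$

Multiply by $w_{ab}$, integrate, and sum. By Lemma 1 the Bayes error of (10) is at most $2R(u)$. The last three terms in the bracket are bounded as follows.

- Lemma 3 and (11) give $\sum\min(d_{ab},1)\int w_{ab}\le3(1-u)^{-1/2}R(u)$.
- Lemma 1 gives $\varepsilon\sum\int w_{ab}\le4R(u)$.
- Lemma 2 with $\delta=\varepsilon$ gives $\sum\int w_{ab}(T_{ab}-5L)_+\le52R(u)$.

Hence, with absolute constants $C_1,C_2$ that do not depend on $\eta$,

$$
(17)\qquad \sum_{a\ne b}\int w_{ab}|Q_{ab}-\gamma_{ab}|\le C_1\varepsilon\sum_{a\ne b}d_{ab}^2\int w_{ab}+\frac{C_2\varepsilon L}{\sqrt{1-u}}R(u).
$$

Assume $C_1\varepsilon\le\frac12$. We choose $\eta$ so that the first term of (14) absorbs the first term on the right of (17).

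CASE (1) $\eta=C_1\varepsilon$. Then $R'\ge-\frac14C_2\varepsilon L(1-u)^{-1/2}R$. Integrating and using Lemma 1 at both ends,

$$
P_e\ge R(1)\ge e^{-C_2\varepsilon L/2}R(0)\ge(1-\varepsilon)e^{-C_2\varepsilon L/2}P^*(1+C_1\varepsilon).
$$

CASE (2) $\eta=-C_1\varepsilon$. Then $R'\le\frac14C_2\varepsilon L(1-u)^{-1/2}R$, and so

$$
(1-\varepsilon)P_e\le R(1)\le e^{C_2\varepsilon L/2}R(0)\le e^{C_2\varepsilon L/2}P^*(1-C_1\varepsilon).
$$

To finish, we use the classical fact that the error of a linear problem cannot rise when all its distances are increased. It follows from (13) by omitting $X$, taking $y_a=(\sqrt{1-u}\,t_a,\sqrt u\,t_a')$, and letting $\beta\to\infty$. This fact lets us enlarge $C_1$ to a common constant $C$, which gives (3). Together with (2), it also gives the second assertion. ∎

## IV. THE RANGE OF THE ASYMPTOTIC FORMULA

We now determine when the adjustment $1\pm C\varepsilon$ can be dropped.

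**Theorem 2:**

(a) Under the hypotheses of Theorem 1,

$$
(18)\qquad |P_e-P^*(1)|\le C\varepsilon\big(\sqrt{\log M}+\log(1/\varepsilon)\big).
$$

The same bound holds for the difference between the errors of any two such problems having the same priors and divergences.

(b) Let $\varepsilon_i\to0$ and $\inf_i\varepsilon_i^2\log M_i>0$. There are two sequences of problems satisfying (1) with $\varepsilon=\varepsilon_i$, each with $M_i$ equally likely classes, whose divergences are identical but whose errors have different limits. For neither sequence does $P_e-P^*(1)$ tend to 0.

For $M=2$ and equal priors, (18) and (2) give the theorem of [1] with a rate.

**Proof of (a):** We show that

$$
(19)\qquad \Big|\frac{dP^*}{ds}\Big|\le\frac{\sqrt{\log M}}{s}.
$$

Loyka, Kostina and Gagnon [10] have a bound of this form in terms of the dimension of the signal space, which is of no use here.

We may take the $\theta_a$ distinct. Let $A$ be the true class, $\alpha=\sqrt s$, and $Y=\alpha\theta_A+Z$ with $Z$ standard normal. Let $g=\max_af_a$, and let $K$ be the event of a correct decision. The maximizer is unique almost everywhere, so

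$$
\frac d{d\alpha}\int g=E[\mathbf 1_K\langle\theta_A,Z\rangle].
$$

For a smooth vector field $c$ that is bounded together with its derivative, $\int\operatorname{div}(gc)=0$. That is, $E[\mathbf 1_K(\operatorname{div}c(Y)-\langle c(Y),Z\rangle)]=0$. Put $U=\theta_A-c(\alpha\theta_A+Z)$, regarded as a function of $Z$. Adding the two identities gives

$$
\frac d{d\alpha}\int g=E\big[\mathbf 1_K(\langle U,Z\rangle-\operatorname{div}U)\big].
$$

By Gaussian integration by parts,

$$
E(\langle U,Z\rangle-\operatorname{div}U)^2=E|U|^2+E\operatorname{tr}\big((\nabla U)^2\big)\le E|U|^2+E|\nabla U|^2 .
$$

Let $Z'$ be an independent copy of $Z$, and write $E'$ for expectation over $Z'$. Let $\hat\theta(Y+Z')$ be the posterior mean of $\theta_A$ given $Y+Z'$, and choose $c(y)=E'\hat\theta(y+Z')$. With $V=\theta_A-\hat\theta(Y+Z')$, we have $U=E'V$ and $\nabla U=E'[VZ'^T]$. Bessel's inequality gives $|U|^2+|\nabla U|^2\le E'|V|^2$.

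Now $E|V|^2$ is the minimum mean square error at signal-to-noise ratio $s/2$. This error decreases with the ratio, and it equals twice the derivative of the mutual information [11]. The information is at most $\log M$, so $E|V|^2\le4(\log M)/s$. Therefore $|dP^*/d\alpha|\le2\sqrt{(\log M)/s}$, which is (19).

Inequality (18) follows from (3) and (19). By (2), two problems with the same divergences have values $d_{ab}^2$ that agree within a factor $1+O(\varepsilon)$. Monotonicity in the distances and (19) then give the remaining claim.

**Proof of (b):** Take $M$ blocks of $m=\lceil4t^{-2}\log M\rceil$ independent centered normal features. Under class $a$, the variance is $\lambda$ on block $a$ and 1 elsewhere. The two problems are $\lambda=e^t$ and $\lambda=e^{-t}$. Rescaling and exchanging blocks $a$ and $b$ carries the pair $(a,b)$ of one problem to the same pair of the other. So all two-class subproblems agree, and in particular the divergences do.

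Let $\Lambda_a$ be the likelihood ratio of class $a$ to $N(0,I)$, and let $P_1$ denote probability under class 1. For $x>0$,

$$
(20)\qquad P_1(\Lambda_1\le Me^{-x})-e^{-x}\le P_e\le P_1(\Lambda_1\le Me^x)+e^{-x}.
$$

The upper bound is Markov's inequality for $\Lambda_2,\dots,\Lambda_M$. For the lower bound, class 1 is selected with probability $1/M$ under $N(0,I)$. Hence $P_1(\text{class 1 is selected},\ \Lambda_1\le Me^{-x})\le e^{-x}$.

Under class 1, $\log\Lambda_1$ is distributed as $\frac12(\lambda-1)\chi_m^2-\frac m2\log\lambda$, where $\chi_m^2$ is a chi-square variable. Take $t=\kappa/\sqrt{\log M}$, with the constant $\kappa>0$ small enough that $e^t-1\le\varepsilon_i$. The mean of $\log\Lambda_1$ is then $\log M\pm\frac\kappa3\sqrt{\log M}+O(1)$, and its variance is $(2+o(1))\log M$. Since $M_i\to\infty$, the central limit theorem and (20) with $x=(\log M)^{1/4}$ give

$$
P_e\to\Phi\Big(\mp\frac{\kappa}{3\sqrt2}\Big).
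$$

In the linear problem the $\theta_a$ are orthogonal, and (20) holds again. Now $\log\Lambda_1$ is normal with mean $m(\lambda-1)^2/4=\log M\pm\kappa\sqrt{\log M}+O(1)$, and its variance is twice its mean. So $P^*(1)\to\Phi(\mp\kappa/\sqrt2)$. ∎

This example shows that $C\varepsilon$ cannot be replaced by $o(\varepsilon)$ in the arguments of $P^*$ in (3). Otherwise, with $\varepsilon=e^t-1$, inequality (19) would force $P_e-P^*(1)\to0$. If instead $t$ is fixed and $M\to\infty$, then (20) shows that one error tends to 0 and the other to 1. Thus some adjustment is needed for *every* criterion built from two-class subproblems.

The factors in front of $P^*$ cannot both be $1+o(\varepsilon)$. For the equally likely classes $N(0,1)$ and $N(0,1+\varepsilon)$,

$$
P_e=\tfrac12-\tfrac12\varphi(1)\varepsilon+O(\varepsilon^2),\qquad P^*(1+O(\varepsilon))=\tfrac12-\frac{\varepsilon}{4\sqrt\pi}+O(\varepsilon^2).
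$$

We do not know whether the factor $\log(1/\varepsilon)$ can be removed.

## V. MUTUAL INFORMATION AND NON-GAUSSIAN FEATURES

For mutual information no adjustment of the divergences is needed, whatever the number of classes.

**Theorem 3:** Under the hypotheses of Theorem 1, let $\mathcal I$ be the mutual information between the class and $X$. Let $\mathcal I^*$ be the same quantity for the classes $N(\theta_a,I)$. Then

$$
e^{-C\varepsilon}\mathcal I^*\le\mathcal I\le e^{C\varepsilon}\mathcal I^* .
$$

**Proof:** Use the path (10) with $\eta=0$. Let $\mathcal I(u)$ be the information in $O=(X,Y)$ about the true class $A$. It equals $\int\Psi(f)$ for the homogeneous function

$$
\Psi(f)=\sum_af_a\log\frac{f_a}{\pi_a\sum_bf_b},
$$

for which $w_{ab}=f_af_b/\sum_cf_c$. The derivation of (13) applies unchanged. If $A'$ is a second, conditionally independent draw from the posterior given $O$, it yields

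$$
\mathcal I'(u)=\tfrac14E[Q_{AA'}-\gamma_{AA'}].
$$

The conditional information between $O$ and $A'$ given $A$ is the entropy difference $H(A'|A)-H(A'|O)\le\mathcal I(u)$. The variational formula for relative entropy, used as in Russo and Zou [12], therefore gives

$$
(21)\qquad E\,g_{AA'}(O)\le\mathcal I(u)+\sum_{a,b}P(A=a,A'=b)\log E_ae^{g_{ab}} .
$$

First take $g_{ab}=\pm(Q_{ab}-\gamma_{ab})/\varepsilon$. By (15), $|\mathcal I'(u)|\le C\varepsilon\big(\mathcal I(u)+Ed_{AA'}^2\big)$.

Next take $g_{ab}=\frac12\log(p_b/p_a)$. The left side of (21) vanishes, because $A$ and $A'$ are exchangeable given $O$. On the right, $-\log E_ae^{g_{ab}}$ is the Bhattacharyya distance

$$
(22)\qquad \frac{r_{ab}^2}8+\frac u4(\mu_a-\mu_b)^T(S_a+S_b)^{-1}(\mu_a-\mu_b)+\frac12\sum_k\log\frac{1+\lambda_k}{2\sqrt{\lambda_k}}=(1+O(\varepsilon))\frac{d_{ab}^2}8 .
$$

Hence $Ed_{AA'}^2\le C\mathcal I(u)$. It follows that $|\mathcal I'(u)|\le C\varepsilon\mathcal I(u)$, and integration completes the proof. ∎

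When the features are independent and individually weak, normality can be dispensed with, at the price of a slower rate. Here $P_e$ is the error of the Bayes rule for the true distributions.

**Theorem 4:** Suppose the features are independent under every class. Suppose also that feature $k$ has density $l_{ak}$ under class $a$ with respect to a probability measure $\rho_k$, where $|l_{ak}-1|\le\varepsilon$ and $\varepsilon$ is below an absolute constant. Define $P^*$ from the points $\theta_a=(l_{ak}-1)_k$ of $\bigoplus_kL^2(\rho_k)$. Then $J_{ab}=(1+O(\varepsilon))|\theta_a-\theta_b|^2$, and

$$
(1-\sqrt\varepsilon)\,P^*(1+C\sqrt\varepsilon)\le P_e\le(1-\sqrt\varepsilon)^{-1}P^*(1-C\sqrt\varepsilon).
$$

**Proof:** The first claim holds because $(x-y)\log(x/y)=(1+O(\varepsilon))(x-y)^2$ for $x,y\in[1-\varepsilon,1+\varepsilon]$.

For the second, return to the $\Psi$ of Section II with $\beta=\varepsilon^{-1/2}$, and replace the features one at a time by Lindeberg's method. Fix $k$ and drop it from the notation. Let $f$ be the vector of weighted densities of the other observations at a fixed point, and put

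$$
D=\tfrac14\sum_{a\ne b}w_{ab}(f)\int(l_a-l_b)^2d\rho .
$$

Products of vectors below are taken coordinatewise.

Let $l^t=1+t(l-1)$ and $\psi(t)=\int\Psi(fl^t)\,d\rho$. Then $\psi'(0)=0$, and (12) gives

$$
\psi''(t)=\tfrac12\sum_{a\ne b}\int w_{ab}(fl^t)\Big(\frac{l_a-l_b}{l_a^tl_b^t}\Big)^2d\rho .
$$

For any positive vector $\ell$,

$$
(23)\qquad \frac{w_{ab}(f\ell)}{w_{ab}(f)}=\ell_a^\beta\ell_b^\beta\Big(\sum_cq_c\ell_c^\beta\Big)^{-(2-1/\beta)}.
$$

So observing the true feature raises $\Psi$ by $\psi(1)-\psi(0)=e^{O(\sqrt\varepsilon)}D$.

The Gaussian substitute at strength $t\le2$ has likelihood ratios $\ell_a=\exp(\sqrt t\langle l_a-1,Z\rangle-t|l_a-1|^2/2)$, where $Z$ is standard normal in the span of the $l_a-1$. The mean of (23) is then $e^{O(\beta^2\varepsilon^2)}=e^{O(\varepsilon)}$. For the upper bound, use $\sum q_c\ell_c^\beta\ge\prod\ell_c^{\beta q_c}$. For the lower bound, apply Jensen's inequality to the logarithm of (23), together with $E\log\sum q_c\ell_c^\beta\le\log\sum q_cE\ell_c^\beta$.

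By (13), the substitute at strength $s\le2$ therefore raises $\Psi$ by $s\,e^{O(\varepsilon)}D$. Each replacement can only decrease $R$ if $s=1+C\sqrt\varepsilon$, and can only increase it if $s=1-C\sqrt\varepsilon$. Lemma 1 completes the proof. ∎

Theorem 1 concerns identification of the class, and it does not come from an equivalence of experiments in the sense of [2]. To see this, test $N(0,I)$ against the uniform mixture of the classes $N(0,I+\varepsilon\operatorname{diag}(\pm1))$, with equal priors on the two hypotheses and $n\sim\varepsilon^{-4}$. In terms of Hermite polynomials, the likelihood ratio per feature is $1+\varepsilon^2H_4/8$, up to $O(\varepsilon^4)$ in $L^2$. In the linear problem it is $1+s\varepsilon^2H_2/4$, to the same accuracy. The limiting errors are $\Phi(-\frac12\sqrt{3/8})$ and $\Phi(-\frac12s/\sqrt8)$, which agree only at $s=\sqrt3$.

Lastly, (22) at $u=1$ shows that the Bhattacharyya distances satisfy $8B_{ab}=(1+O(\varepsilon))J_{ab}$. As in the two-class case [1], Theorems 1 and 2 therefore remain true with $8B_{ab}$ in place of $J_{ab}$.
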